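# Factorial average-case lower bounds for random block coordinate descent in optimal transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie, Wang and Zhang solve discrete optimal transport by random block coordinate descent. They prove that the expected optimality gap contracts by a factor $1-v$ per iteration, with a guarantee of roughly $v\ge (n!)^{-2}$. We show that this factorial survives averaging over the data. Let $n$ sources and $n$ targets be sampled independently from two densities on $\mathbb R^d$, $d\ge2$, each bounded below on some ball, with equal weights and squared Euclidean cost. Let the subproblems have about $pn$ variables, with $p$ fixed, and be solved exactly. For each of their three non-accelerated methods, the expected number of iterations from the product plan to the optimum is $(n!)^2$ up to a factor $e^{O(n)}$, which matches the worst case over all cost matrices. The same holds for the accelerated method started from a permutation. For $d=1$ the expectation is polynomial. The lower bound is obtained from exponentially rare instances with an exponentially small gap, so it concerns the expectation rather than a typical run. We also find the best constant in the expected Gauss-Southwell-$q$ rule for standard linear programs with i.i.d. working sets.

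## 1 Introduction

**Background and motivation.** Optimal transport (OT) between two clouds of $n$ points is a linear program (LP) with $n^2$ variables. Xie, Wang and Zhang [16] solve it without regularization by random block coordinate descent (RBCD). Each iteration draws a working set of about $pn$ entries of the transport plan and optimizes over them while the other entries stay fixed. Three ways of drawing the working set give the methods RBCD$_0$, RBCD-DB and RBCD-SDB, and a momentum step gives ARBCD. The analysis rests on an expected Gauss-Southwell-$q$ rule, under which the expected gap contracts by a factor $1-v$. For RBCD-DB the estimate is [16, Theorem 5]
$$v\ \ge\ \frac{n(p-2)}{(n^2-3)(n!)^2}. \tag{1}$$

In the experiments of [16] with i.i.d. point clouds, which start from the product plan, the measured values of $v$ are far larger. One may therefore suspect that the factorial reflects adversarial data or an adversarial start. Averaging over random clouds might then give a polynomial bound, as averaging does for the shadow vertex simplex method [2, 14]. We prove that in dimension two and higher it does not.

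**Theoretical contributions.** Sample the two clouds from fixed densities on $\mathbb R^d$, $d\ge2$, each bounded below on some ball. Uniform and Gaussian samples are examples. Use equal weights, squared Euclidean cost and exact subproblem solutions, and let $T$ be the number of iterations needed to reach the optimum. For fixed $p$ and large $n$, the three non-accelerated methods started from the product plan satisfy
$$e^{-O(n)}(n!)^2\ \le\ \mathbb E\,T\ \le\ e^{O(n)}(n!)^2 . \tag{2}$$
The upper bound holds for every cost matrix (Theorem 2). The lower bound is our main result (Theorem 3 and Corollary 1). It shows that the factor $(n!)^2$ in (1) can be improved by at most $e^{O(n)}$, even for the gap averaged over the data. It extends to all i.i.d., permutation-invariant working sets of this size that cover each cycle through $r$ sources with probability $n^{-O(r)}$. The restriction on the dimension is necessary, since $\mathbb E\,T$ is polynomial for $d=1$.

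Two shorter results accompany this one. Theorem 1 gives the exact constant in the expected Gauss-Southwell-$q$ rule for any constraint matrix and any law of i.i.d. working sets. Theorem 4 concerns typical clouds from bounded, compactly supported densities. It shows that, in an initial range of iterations from the product plan, the expected gap of the non-accelerated methods decays no faster than a power of the iteration count. Such behavior was observed numerically in [16].

The main theorem has three limitations. It guarantees only a gap of $e^{-O(n)}$ on an event of probability $e^{-O(n)}$. It is asymptotic, and we have not tried to keep the threshold on $n$ small. It covers ARBCD from a permutation start, but not from the product plan.

**Idea of the proof.** We cannot choose a bad starting plan, and the product plan is not trapped. Indeed, if the identity matching is optimal, moving mass from $(i,j),(j,i)$ to $(i,i),(j,j)$ for each pair leads to it without ever raising the cost. We also cannot prescribe all the points accurately, because the probability of the instance would then cancel its running time.

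We construct a family of clouds in which two matchings are nearly tied and differ by one cycle through all the points. All but $O(\log n)$ of the parameters of the family vary on the scale of the distance between neighboring points. The cycle is arranged in about $\log n$ petals around a small hub. This geometry drives the iterates onto $O(n)$ entries within $e^{O(n)}$ steps. As a result, only $e^{O(n)}$ comparisons can influence the run, and a perturbation of size $e^{-O(n)}$ changes the optimum without changing any of them. The method detects the perturbation only when a working set contains the whole cycle.

**Previous research on (R)BCD.** The analysis of linearly constrained block descent through conformal decompositions is due to Tseng and Yun [15]. Theorem 1 refines its randomized form in [16] by using all terms of the decomposition at once. Li and Yamashita [9] quote the factorial guarantee of [16] as a motivation for a method whose working set retains the current simplex basis. Such adaptive working sets are outside the scope of our lower bound. We know of no earlier average-case lower bound for the methods of [16].

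**Existing lower bounds for local methods.** Local methods for OT can stop at suboptimal plans; see [16, Appendix B] and [1, 3, 8]. Closest to our construction is an example of Davtyan, Dadi, Cevher and Favaro [5, Appendix B], a suboptimal matching that no batch of fewer than $n$ pairs improves. We use the same obstruction, a cycle through all the points. In their example both the data and the matching are chosen adversarially.

Random data often remove such obstructions. Minimum-mean cycle canceling has polynomial smoothed complexity [4], as does 2-opt for the Euclidean traveling salesman problem [6]. We borrow from this literature the union bound that excludes near ties. Superpolynomial smoothed bounds are known for 3-FLIP in Max-Cut on specially constructed graphs [10].

**Organization.** Section 2 describes the problem and the methods. Section 3 treats standard LP, and Section 4 derives the upper bounds for OT. Section 5 proves the main lower bound. Section 6 deals with typical clouds, and Section 7 concludes.

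*Notation.* We write $|\cdot|$ for the Euclidean norm or the cardinality of a set, and $\langle C,X\rangle=\sum_{ij}C_{ij}X_{ij}$. Logarithms are natural.

## 2 Optimal transport problems and working set selection

Given sources $y_1,\dots,y_n$ and targets $z_1,\dots,z_n$ in $\mathbb R^d$, put $C_{ij}=|y_i-z_j|^2$. A *plan* is a nonnegative $n\times n$ matrix with all row and column sums equal to $1/n$. Its gap is
$$\operatorname{gap}(X)=\langle C,X\rangle-\min_{Y\text{ a plan}}\langle C,Y\rangle .$$
Given working sets $\mathcal I_0,\mathcal I_1,\dots$ of entries, RBCD computes
$$X^{k+1}\in\operatorname{argmin}\{\langle C,X\rangle:\ X\text{ is a plan and }X=X^k\text{ outside }\mathcal I_k\}. \tag{3}$$
In case of a tie, a vertex of the feasible set is chosen. The gap is nonincreasing, and we put $T=\min\{k:\operatorname{gap}(X^k)=0\}$.

Adding constants to the rows or columns of $C$ changes neither the gaps nor (3). In particular, the two clouds may be translated separately. By LP duality, the constants can be chosen so that the resulting matrix $K$ of *reduced costs* satisfies $K\ge0$ and $\operatorname{gap}(X)=\langle K,X\rangle$.

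We call $X$ a *lattice plan* if $n^2X$ is integral. Examples are the *product plan*, whose entries all equal $n^{-2}$, and the *permutation plans*, for which $nX$ is a permutation matrix. By total unimodularity, (3) maps lattice plans to lattice plans and permutation plans to permutation plans.

**Cycles.** An *elementary vector* of a subspace is a nonzero vector in it with minimal support. Every vector $u$ of the subspace is a sum of elementary vectors *conformal* to $u$, meaning that each of their nonzero coordinates has the same sign as in $u$ [13, Section 10B].

Regard the entries of a plan as edges of the complete bipartite graph. A *cycle of order* $r$ is a simple cycle with $r$ sources and $r$ targets, where $2\le r\le n$. Its *alternating matrix* $E$, defined up to sign, has entries $+1$ and $-1$ alternately along the cycle and zeros elsewhere. Among matrices with zero row and column sums, the elementary ones are the nonzero multiples of alternating matrices [16, Theorem 3]. If the points have a joint density, then almost surely $\langle C,E\rangle\neq0$ for every cycle, and so (3) has a unique solution.

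**Definition 1.** A *blind rule of width* $p$, where $3\le p\le n$, draws i.i.d. working sets of at most $2pn$ entries, independently of the data, from a law invariant under separate permutations of rows and columns. We denote by $\theta_r$ the probability that a working set contains a given cycle of order $r$.

The non-accelerated methods of [16] use blind rules of width $p$.

- RBCD$_0$ draws a uniformly random set of $pn$ entries.
- RBCD-DB applies independent uniform row and column permutations to the band $\{(i,j): (i-j)\bmod n<p\}$.
- RBCD-SDB draws such a band with a fixed probability $s>0$, and a uniformly random $m\times m$ submatrix otherwise. As in the experiments of [16], $p=\lfloor m^2/n\rfloor$.

We set $s=1$ for the first two methods. ARBCD departs from RBCD-SDB only when the difference of two iterates has more than $m^2\ge3n$ nonzero entries. Two permutation plans differ in at most $2n$ entries, so from a permutation start the two methods coincide.

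## 3 The expected Gauss-Southwell-$q$ rule for standard LP

Consider $\min\{c^Tx: Ax=b,\ x\ge0\}$. Assume that it has an optimal solution $x^*$ and that $\operatorname{null}(A)\ne\{0\}$. For feasible $x$, a block step on the working set $\mathcal I$ changes the objective by
$$q(x;\mathcal I)=\min\{c^Tu:\ Au=0,\ x+u\ge0,\ \operatorname{supp}u\subseteq\mathcal I\}.$$
The expected Gauss-Southwell-$q$ rule with constant $v$ asks that
$$\mathbb E\,q(x;\mathcal I)\le v\,c^T(x^*-x). \tag{4}$$
If this holds at every feasible $x$, then $\mathbb E\operatorname{gap}(x^k)\le(1-v)^k\operatorname{gap}(x^0)$.

**Theorem 1.** *Let the working sets be i.i.d. copies of $\mathcal I$. Put*
$$v_*=\min\{\mathbb P(\operatorname{supp}g\subseteq\mathcal I):\ g\text{ an elementary vector of }\operatorname{null}(A)\}.$$
*Then (4) holds with $v=v_*$ at every feasible $x$. Conversely, there are $b$, $c$ and a nonoptimal feasible $x^0$ such that $\mathbb E\operatorname{gap}(x^k)=(1-v_*)^k\operatorname{gap}(x^0)$ for all $k$.*

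*Proof.* Write $x^*-x=\sum_l g^l$ with conformal elementary vectors. Adding any subfamily of the $g^l$ to $x$ gives a feasible point. In particular $x^*-g^l$ is feasible, so $c^Tg^l\le0$. Adding all the terms supported in $\mathcal I$ gives
$$\mathbb E\,q(x;\mathcal I)\le\sum_l\mathbb P(\operatorname{supp}g^l\subseteq\mathcal I)\,c^Tg^l\le v_*\,c^T(x^*-x).$$

For the converse, let $g=g^+-g^-$ attain the minimum, with its sign chosen so that $g^-\ne0$. Put $x^0=g^-$ and $b=Ag^-$. Let $c$ equal $1$ on $\operatorname{supp}g^-$, $0$ on $\operatorname{supp}g^+$ and $\Lambda>0$ elsewhere. Then $g^+$ is optimal, and a working set containing $\operatorname{supp}g$ solves the problem.

For any other working set, decompose a feasible direction at $x^0$ conformally. Each term is nonnegative outside $\operatorname{supp}g$. It also has a positive coordinate there, because $\operatorname{supp}g$ is minimal. Up to scaling there are finitely many elementary vectors, so for large $\Lambda$ all such terms have positive cost. The method therefore stays at $x^0$ until a working set contains $\operatorname{supp}g$. ∎

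## 4 Upper bounds for optimal transport

For OT with a blind rule, Theorem 1 gives $v_*=\min_r\theta_r$. The next lemma estimates these probabilities.

**Lemma 1.** *(a) A set of at most $2pn$ entries contains at most $(3p)^{2n}$ cycles. Every blind rule of width $p$ satisfies $\theta_n\le 2n(3p)^{2n}/(n!)^2$.*

*(b) RBCD$_0$, RBCD-DB and RBCD-SDB satisfy $\theta_r\ge s\,(p/(33n))^{2r}$ for $2\le r\le n$.*

The proof is in the Appendix. We pass from a linear rate to finite termination by fixing variables, in the manner of [7].

**Theorem 2.** *Run one of these three methods from a lattice plan. For every cost matrix,*
$$\mathbb E\,T=O(s^{-1}n^2\log n)\,(33n/p)^{2n}.$$
*If the cost is the squared distance between points on a line, then $\mathbb E\,T=O(s^{-1}n^{10}\log n)$.*

*Proof.* Suppose that (4) holds with $v>0$, and put $k_0=\lceil v^{-1}\log(2n^2)\rceil$. Let $X$ be a nonoptimal iterate, and let $\gamma$ be the largest reduced cost on its support. Then $\operatorname{gap}(X)\le\gamma$. By Markov's inequality, $k_0$ further iterations bring the gap below $\gamma/n^2$ with probability at least $1/2$.

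Positive entries of lattice plans are at least $n^{-2}$. Hence, once this has happened, no entry of reduced cost at least $\gamma$ is ever positive again. It can happen at most $n^2$ times, so $\mathbb E\,T\le2n^2k_0$. Theorem 1 and Lemma 1(b) give the first claim.

On a line, sort both clouds. Summation by parts gives
$$\operatorname{gap}(X)=\sum_{i,j<n}w_{ij}F_{ij},\qquad w_{ij}=2(y_{i+1}-y_i)(z_{j+1}-z_j),\qquad F_{ij}=\frac{\min(i,j)}n-\sum_{i'\le i,\ j'\le j}X_{i'j'},$$
where $w_{ij},F_{ij}\ge0$. Choose the largest term. Each of the blocks $\{i'\le i,\ j'>j\}$ and $\{i'>i,\ j'\le j\}$ has mass at least $F_{ij}$, so each contains an entry of size at least $F_{ij}/n^2$. The cycle of order $2$ through these entries lowers the cost by at least $w_{ij}F_{ij}/n^2\ge\operatorname{gap}(X)/n^4$. Thus (4) holds with $v=\theta_2/n^4$, and the second claim follows. ∎

## 5 A lower bound for random point clouds

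Let $\mu$ and $\nu$ be probability densities on $\mathbb R^d$, each bounded below by a positive constant on some ball. The sources have law $\mu$, the targets have law $\nu$, and all the points are independent.

**Theorem 3.** *Fix $d\ge2$, $\mu$, $\nu$ and $a>0$. There are $\kappa>0$ and $n_0$ with the following property. Let $n\ge n_0$, and consider a blind rule of width $p$ such that*
$$\theta_r\ge n^{-ar}\qquad(2\le r\le n). \tag{5}$$
*Start (3) from any lattice plan that does not depend on the data. Then, with probability at least $(\kappa/p)^{2n}$ over the points and the working sets,*
$$\operatorname{gap}(X^k)\ge(\kappa/p)^{2n}\qquad\text{for all }k\le(\kappa n/p)^{2n}.$$

Throughout the proof $n$ is large, and implied constants depend only on $d,\mu,\nu,a$.

### 5.1 The base configuration

Put
$$h=\lceil\log n\rceil,\qquad L=\lceil n/h\rceil,\qquad R=2\lceil n^{1/d}/2\rceil,\qquad w=\Big\lfloor\frac{2n}{3hR^{d-1}}\Big\rfloor,\qquad \eta=n^{-3}.$$
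Then $R=O(\sqrt n)$ and $w=(2/3+o(1))R/h$. Consider the grid
$$Q=\{R+2,R+4,\dots,3R\}\times\{-1,1,\dots,2w-3\}\times\{0,2,\dots,2R-2\}^{d-2},$$
in which points at distance $2$ are adjacent. It has $(2/3+o(1))n/h$ points.

This grid has a Hamiltonian cycle through the edge with endpoints $(R+2,\pm1,0,\dots,0)$. To see this, traverse the product of the last $d-1$ factors by a back-and-forth path that begins with $(-1,0,\dots,0),(1,0,\dots,0)$. Its product with the first factor is a spanning rectangular grid with a side of $R$ vertices. Since $R$ is even, that grid is Hamiltonian, and every Hamiltonian cycle uses both edges at a corner.

Delete this edge, and join its endpoints to the adjacent points $(R,\pm1,0,\dots,0)$, which we call *ends*. We obtain a path with $|Q|+2$ vertices. By inserting the midpoints of some edges as new vertices, we can obtain any number of vertices from $|Q|+2$ to $2|Q|+3$. Put a target at each vertex of the resulting path and a source at the midpoint of each edge. We call this configuration a *petal*. It has one more target than it has sources.

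Take $h$ petals, each with $\lfloor n/h\rfloor$ or $\lceil n/h\rceil$ targets and with $n$ targets in total. Rotate the $b$th petal by the angle $2\pi b/h$ in the plane of the first two coordinates. In that plane, add $h$ *hub sources* at radius $\eta$ and angles $(2b+1)\pi/h$. They belong to no petal. Join each hub source to the two ends nearest to it in angle.

The petals and the hub sources now form a single cycle $H$ of order $n$. Number its points $\bar y_i,\bar z_j$ so that source $i$ is adjacent to targets $i$ and $i+1$, with indices modulo $n$. Define
$$G=H\cup\{(i,j):\ i\text{ is a hub source and }j\text{ is an end}\}.$$
Then $|G|\le2n+2h^2\le2pn$.

**Lemma 2.** *(a) All points have norm $O(R)$. Targets other than ends have norm at least $R+1$. Points of different petals are at least $3R/h$ apart.*

*(b) A petal source is at a common distance $\rho\in\{1/2,1\}$ from its two neighbors in $H$. Its distance from every other target is at least $\sqrt{\rho^2+1}$.*

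*(c) A hub source is equidistant from its two neighbors in $H$. Its squared distance to any other end is larger by an amount between $\eta/h$ and $5\eta R$.*

*Proof.* (a) The first two assertions follow from the definition. In the first two coordinates, a petal has polar radius at least $R$ and angular width at most $(2w+1)/R\le2/h$. Different petals are therefore separated by an angle of at least $4/h$, and by a distance of at least $2R\sin(2/h)\ge3R/h$.

(b) The targets of a petal are vertices or edge midpoints of a cubic lattice of spacing $2$. A source at the midpoint of an undivided edge has $\rho=1$, and the other targets are at distance at least $\sqrt2$. A source at a quarter point has $\rho=1/2$, and the other targets are at distance at least $\sqrt5/2$.

(c) The ends lie on a circle of radius $R'=\sqrt{R^2+1}$ at angles $2\pi b/h\pm\alpha$, where $R'\sin\alpha=1$. The squared distance to an end at angular distance $\phi$ is $R'^2+\eta^2-2\eta R'\cos\phi$. The two neighbors have $\phi=\pi/h-\alpha$, and the other ends have $\phi\ge\pi/h+\alpha$. The difference therefore lies between $4\eta\sin(\pi/h)$ and $4\eta R'$. ∎

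### 5.2 A planted distribution

Put $\tau=n^{-5}$. Let $\delta\in(0,\tau]$ be a deterministic number, to be fixed in (10). Assign the *tolerance* $\tau$ to ends and hub sources, and the tolerance $1/100$ to all other points. First draw each $z_j$ independently and uniformly from the ball about $\bar z_j$ whose radius is its tolerance. Given the targets, draw the following independently and uniformly:

- for each source $i$, a vector $\xi_i\perp z_{i+1}-z_i$ of norm at most the tolerance of that source;
- for each target $j\ne1$, a number $\psi_j$ of absolute value at most the tolerance of that target;
- a number $t\in[-\delta,\delta]$.

Set $\psi_1=0$ and
$$y_i=\bar y_i+\xi_i+\lambda_i\frac{z_{i+1}-z_i}{|z_{i+1}-z_i|},$$
where $\lambda_i$ is determined by
$$C_{i,i+1}-C_{ii}=\psi_{i+1}-\psi_i+t\,\mathbf 1_{\{i=n\}}. \tag{6}$$
The left side of (6) equals $|\bar y_i-z_{i+1}|^2-|\bar y_i-z_i|^2-2\lambda_i|z_{i+1}-z_i|$. In particular, $\lambda_i$ does not depend on the vectors $\xi$.

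For a petal source, Lemma 2(b) gives $|\lambda_i|\le(0.06+0.02+\tau)/1.96\le0.05$. For a hub source, Lemma 2(c) gives $\lambda_i=O(R\tau)$. Hence
$$|y_i-\bar y_i|\le0.06\ \text{ for petal sources},\qquad |y_i-\bar y_i|=O(R\tau)\ \text{ for hub sources}. \tag{7}$$

We call $(y,z)$ the *planted cloud*. The next lemma compares it with an i.i.d. sample.

**Lemma 3.** *Relabel the sources and the targets of the planted cloud by independent uniform permutations. After a common dilation by a factor $\Theta(1/R)$ and a translation of each cloud, the resulting law $\mathbb P_{\rm pl}$ satisfies*
$$\mu^{\otimes n}\otimes\nu^{\otimes n}\ \ge\ e^{-O(n)}\,\delta\ \mathbb P_{\rm pl}.$$

*Proof.* The map from $(\psi_2,\dots,\psi_n,t)$ to the right sides of (6) has determinant $\pm1$. For fixed $z$, the map $(\xi,\psi,t)\mapsto y$ is therefore affine and injective, with Jacobian $\prod_i(2|z_{i+1}-z_i|)^{-1}$. Only $h$ of these distances exceed $3$, and those are $O(R)$. Only $3h$ of the tolerances equal $\tau$. Thus the density of the planted cloud is at most
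$$e^{O(n)}R^h\tau^{-O(h)}/\delta=e^{O(n)}/\delta .$$

By (7), the sources lie in fixed, pairwise disjoint balls. Indeed, base sources are at least $1/\sqrt2$ apart, except for pairs of hub sources, which are at least $\eta/h$ apart. The targets also lie in disjoint balls. The $(n!)^2$ relabelings therefore have disjoint supports, and random relabeling divides the density bound by $(n!)^2$.

Dilate by a small constant times $1/R$, and translate the clouds into the balls on which $\mu$ and $\nu$ are bounded below. This multiplies the density by $O(R)^{2dn}\le e^{O(n)}(n!)^2$. So $\mathbb P_{\rm pl}$ has density at most $e^{O(n)}/\delta$, while the i.i.d. density on its support is at least $e^{-O(n)}$. ∎

Write $C^t$ for the cost matrix of the planted cloud as a function of $t$, with the other parameters fixed. Define
$$K_{ij}=C^0_{ij}-C^0_{ii}+\psi_i-\psi_j .$$

**Lemma 4.** *There is a deterministic $D=O(R^2)$ such that the following hold for all values of the parameters.*

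*(a) $K=0$ on $H$, $\ 0\le K\le1/(8n^2)$ on $G$, and $1/2\le K\le D$ outside $G$.*

*(b) If $i$ is a petal source, then $\big|K_{ij}-|y_i-z_j|^2\big|\le2$. If $i$ is a hub source, then $\big|K_{ij}-(|z_j|^2-R^2)\big|\le2$.*

*Proof.* Equation (6) gives $K=0$ on $H$. Part (b) and the bound $D$ follow from (7) and Lemma 2. For a petal source $i$ and $(i,j)\notin H$, Lemma 2(b) gives
$$K_{ij}\ge\big(\sqrt{\rho^2+1}-0.07\big)^2-(\rho+0.07)^2-0.02>1/2 .$$

Let $i$ be a hub source. If $j$ is not an end, then $|z_j|\ge R+0.99$, and (b) gives $K_{ij}\ge1/2$. If $j$ is an end and $(i,j)\notin H$, then $K_{ij}$ differs from the amount in Lemma 2(c) by $O(R^2\tau)=O(n^{-4})$. It is therefore positive and $O(n^{-5/2})$. ∎

At $t=0$, then, $K$ is a matrix of reduced costs, and both permutation plans supported in $H$ are optimal.

### 5.3 Short improving cycles

The hub ensures that a plan which uses an entry outside $G$ can be improved by a cycle of order $O(n/\log n)$. By (5), such a cycle is sampled with probability $e^{-O(n)}$.

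**Lemma 5.** *Let $t=0$, and let $X$ be a lattice plan that is not supported in $G$. There is a cycle of order at most $L$ with an alternating matrix $E$ such that $X+n^{-2}E\ge0$ and $\langle K,E\rangle\le-1/(4n)$.*

*Proof.* Form the residual digraph. It has a *forward arc* of length $K_{ij}$ from every source $i$ to every target $j$. Whenever $X_{ij}>0$, it also has a *backward arc* of length $-K_{ij}\le0$ from target $j$ to source $i$.

It suffices to find a closed walk with at most $2L$ arcs and length at most $-1/4$. Such a walk splits into at most $L$ simple directed cycles, one of which has length at most $-1/(4n)$. Cycles with two arcs have length zero, so this one has order at least $2$. Give its forward arcs the sign $+1$ and its backward arcs the sign $-1$. The resulting matrix $E$ is as required, because positive entries of $X$ are at least $n^{-2}$.

Suppose that $i_0,\dots,i_r$ satisfy $X_{i_{l-1}i_l}>0$ for all $l$. Start at source $i_0$, go to target $i_r$, and return by alternating the backward arcs of these entries with diagonal forward arcs. Since $K_{ii}=0$, this is a closed walk with $2r$ arcs and length
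$$K_{i_0i_r}-\sum_{l=1}^rK_{i_{l-1}i_l}. \tag{8}$$

Call a backward arc a *crossing* if its endpoints lie in two different petals. We distinguish three cases.

*Case 1: $\langle K,X\rangle\ge(D+1)/L$.* We cut out a short piece of a long alternating walk, as is done in approximate matching [12]. Let $i_0,\dots,i_L$ be a Markov chain with uniform initial law and doubly stochastic transition matrix $nX$. Each pair $(i_{l-1},i_l)$ has law $X$. The expectation of (8) is thus at most $D-L\langle K,X\rangle\le-1$, and some realization gives the required walk.

*Case 2: there is no crossing.* Choose $(i,j)\notin G$ with $X_{ij}>0$. Regard $X$ as a circulation on the index set $\{1,\dots,n\}$. The arc $i\to j$ lies on a simple directed cycle in its support. If this cycle contains no index of a hub source, let $i_0,\dots,i_r=i_0$ be the whole cycle. Otherwise, let $i_0,\dots,i_r$ be the portion between two consecutive hub indices, possibly equal, that contains $i\to j$.

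For $1\le l<r$, source $i_l$ lies in the same petal as target $i_l$. Since there is no crossing, so does target $i_{l+1}$. The distinct targets $i_1,\dots,i_r$ thus lie in one petal, and $r\le L$. Moreover $(i_0,i_r)\in G$: either $i_0=i_r$, or source $i_0$ is a hub source and target $i_r$ is an end. By Lemma 4(a), the length (8) is at most $1/(8n^2)-1/2\le-1/4$.

*Case 3: there is a crossing, and $n\langle K,X\rangle<n(D+1)/L=O(R^2h)$.* By Lemmas 2(a) and 4(b), every crossing has length at most $-R^2/h^2$. We show that moving within a petal costs much less than this.

Put $\ell=R/h^3$, and let $\bar z$ be a base target. Following the path of its petal, we find at least $\ell/4$ sources of that petal within distance $\ell$ of $\bar z$. If all positive entries in their rows had $K>\ell^2$, then $n\langle K,X\rangle\ge\ell^3/4$. This is impossible, because $\ell^3/(R^2h)=R/h^{10}\to\infty$. By Lemma 4(b), there is consequently a backward arc into a petal source with both endpoints within $3\ell$ of $\bar z$. Call it a *relay* at $\bar z$.

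Since $Q$ is a full grid in a box of diameter $O(R)$, any two base targets of a petal are joined by a chain of $O(h^3)$ base targets with steps of length at most $\ell$. Link the relays along such a chain by forward arcs, each of length $O(\ell^2)$. We obtain a walk from any source of a petal to any target of that petal, with $O(h^3)$ arcs and length at most $O(R^2/h^3)$.

The same bounds hold from any hub source to any target. We begin with a forward arc to the relay at an end of the appropriate petal, which has length $O(R\ell)=O(R^2/h^3)$ by Lemma 4(b). Call the walks of these two kinds *traversals*.

Now take a crossing from a target $j$ to a source $i$ in a petal $P_1$. Consider all petals reachable from $P_1$ by successive crossings, including $P_1$. Together they have more targets than sources, so one of their targets receives mass from a source outside them. That source must be a hub source. Hence there are distinct petals $P_1,\dots,P_r$, with a crossing from each to the next and a backward arc from $P_r$ to the hub.

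Join the crossing $j\to i$ and these arcs by traversals, and return from the hub to $j$ by one more traversal. The closed walk has $r\le h$ crossings and $r+1$ traversals. It has $O(h^4)\le2L$ arcs, and its length is at most
$$-rR^2/h^2+(r+1)\,O(R^2/h^3)\le-1 .\qquad∎$$

### 5.4 Proof of Theorem 3

Only the source $y_n$ depends on $t$, and it moves by $tu$ for a vector $u$ with $|u|\le1$. Let $Z$ be an alternating matrix or a difference of two plans. Its rows sum to zero and have $\ell_1$ norm at most $2$. Therefore
$$\langle C^t,Z\rangle=\langle C^0,Z\rangle+t\,\omega(Z),\qquad \omega(Z)=-2\sum_jZ_{nj}\,u^Tz_j,\qquad|\omega(Z)|\le n. \tag{9}$$

Define
$$T_1=\lceil40Dn^{3+aL}\rceil,\qquad M=(T_1+1)(3p)^{2n},\qquad \delta=\frac1{n^{16}M},\qquad T_2=\Big\lfloor\frac{(n!)^2}{20n(3p)^{2n}}\Big\rfloor. \tag{10}$$
Since $L\log n=O(n)$, we have $T_1\le e^{O(n)}$ and $\delta\ge e^{-O(n)}p^{-2n}$.

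**Lemma 6.** *Run a blind rule satisfying (5) on the planted cloud, from any fixed lattice plan. With probability at least $1/8$, the gap after $T_2$ iterations is at least $\delta/(4n)$.*

*Proof.* Use the same start and the same working sets for all $t$. Let $X^k$ denote the run at $t=0$, with a fixed way of breaking ties. Let $\mathcal C$ be the family of cycles other than $H$ that are contained in $G$ or in one of $\mathcal I_0,\dots,\mathcal I_{T_1-1}$. Consider three events, none of which involves $t$:

(i) $X^k$ is supported in $G$ for all $k\ge T_1$;

(ii) $|\langle C^0,E\rangle|>n\delta$ for the alternating matrix $E$ of every cycle in $\mathcal C$;

(iii) none of $\mathcal I_0,\dots,\mathcal I_{T_2-1}$ contains $H$.

*Event (i).* A plan supported in $G$ has $\langle K,X\rangle\le1/(8n^2)$, while any other lattice plan has $\langle K,X\rangle\ge1/(2n^2)$. Once the support lies in $G$, it therefore stays there. Until then, Lemma 5 and (5) show that each iteration lowers the cost by at least $n^{-aL}/(4n^3)$ in conditional expectation. The total decrease is at most $D$, so the expected number of such iterations is at most $4Dn^{3+aL}$. By Markov's inequality, (i) fails with probability at most $1/10$.

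*Event (ii).* Let $\Pi_i$ be the orthogonal projection onto $(z_{i+1}-z_i)^\perp$, which is nonzero because $d\ge2$. Every one-dimensional marginal of the uniform law on a ball of radius at least $\tau$, in dimension at most $d$, has density $O(1/\tau)$. For $j\notin\{i,i+1\}$ and $j'\ne j$, conditioning on all targets except $z_j$ gives
$$\mathbb P\big(|\Pi_i(z_j-z_{j'})|<n^{-9}\big)=O(n^{-4}).$$
Outside an event of probability $O(1/n)$, all these projections thus have norm at least $n^{-9}$. Fix such targets.

A cycle other than $H$ has a source $i$ whose two neighbors $j,j'$ include some $j\notin\{i,i+1\}$. As a function of $\xi_i$, its cost $\langle C^0,E\rangle$ is affine, with gradient $\pm2\Pi_i(z_j-z_{j'})$. Hence $|\langle C^0,E\rangle|\le n\delta$ has conditional probability $O(n\delta\cdot n^9/\tau)=O(n^{15}\delta)$. The family $\mathcal C$ is independent of the cloud, and it has at most $M$ members by Lemma 1(a). A union bound shows that (ii) fails with probability $O(1/n)$.

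*Event (iii).* By Lemma 1(a), it fails with probability at most $T_2\theta_n\le1/10$.

The three events therefore hold together with probability at least $1/2$. We claim that they force the runs for all $t\in[-\delta,\delta]$ to coincide up to time $T_2$.

Suppose that the runs for $0$ and $t$ agree at a time $k<T_2$, and that their next iterates $Y$ and $Y'$ differ. Choose an alternating matrix $E$ conformal to $Y'-Y$. For small $\varepsilon>0$, both $Y+\varepsilon E$ and $Y'-\varepsilon E$ are feasible in (3). Optimality gives $\langle C^0,E\rangle\ge0\ge\langle C^t,E\rangle$, and (9) then gives $|\langle C^0,E\rangle|\le n\delta$.

The cycle of $E$ lies in $\mathcal I_k$, so it is not $H$ by (iii). If $k<T_1$, it belongs to $\mathcal C$. If $k\ge T_1$, then $X^k$ and $Y$ are supported in $G$ by (i). So is the lattice plan $Y'$, since $\langle C^t,Y'-X^k\rangle\le0$ and (9) imply
$$\langle K,Y'\rangle\le\langle K,X^k\rangle+n\delta<1/(2n^2).$$
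The cycle again belongs to $\mathcal C$. Both cases contradict (ii), which proves the claim.

Let $X=X^{T_2}$ be the common iterate. Let $P$ and $P'$ be the permutation plans on the entries $(i,i)$ and $(i,i+1)$, respectively. Summing (6) gives $\langle C^t,P'-P\rangle=t/n$. Write $\operatorname{gap}_t$ for the gap under $C^t$. For $t>0$, (9) yields
$$\operatorname{gap}_t(X)+\operatorname{gap}_{-t}(X)\ \ge\ \langle C^t,X-P\rangle+\langle C^{-t},X-P'\rangle\ =\ 2\langle K,X\rangle+\frac tn\ \ge\ \frac tn .$$
For each $t\in[\delta/2,\delta]$, one of the two gaps is therefore at least $\delta/(4n)$. This accounts for at least a quarter of the interval $[-\delta,\delta]$. Since $t$ is uniform and independent of the other parameters and of the working sets, the lemma follows. ∎

*Proof of Theorem 3.* Draw the points from $\mathbb P_{\rm pl}$ and condition on the relabeling. Undoing the relabeling replaces $X^0$ by another fixed lattice plan and preserves the law of the working sets. The dilation and the translations leave the run unchanged and multiply all gaps by $\Theta(R^{-2})$. By Lemma 6, with probability at least $1/8$,
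$$\operatorname{gap}(X^{T_2})\ \ge\ \Omega\big(\delta/(nR^2)\big)\ \ge\ e^{-O(n)}p^{-2n}.$$
By Lemma 3, this event has probability at least $e^{-O(n)}\delta\ge e^{-O(n)}p^{-2n}$ for i.i.d. clouds. For a sufficiently small $\kappa$, every integer $k\le(\kappa n/p)^{2n}$ is at most $T_2$. Since the gap is nonincreasing, the theorem follows. ∎

**Corollary 1.** *Let $d\ge2$, $\mu$ and $\nu$ be as above, fix $p$ and $s$, and let $n$ be large. Run RBCD$_0$, RBCD-DB or RBCD-SDB from the product plan, or any of the four methods from a fixed permutation plan. Take expectations over both the points and the working sets. Then:*

*(a) $e^{-O(n)}(n!)^2\le\mathbb E\,T\le e^{O(n)}(n!)^2$;*

*(b) $\mathbb E\,T^\gamma\ge e^{-O(n)}(n!)^{2\gamma}$ for every fixed $\gamma>0$;*

*(c) if $\mathbb E\operatorname{gap}(X^k)\le e^{O(n)}(1-v)^k$ for all $k$ and some $v\in(0,1)$, then $v\le e^{O(n)}/(n!)^2$.*

*Proof.* By Lemma 1(b), condition (5) holds with $a=3$. Theorem 3 gives $\mathbb P\big(T>(\kappa n/p)^{2n}\big)\ge(\kappa/p)^{2n}$. This proves (b) and the lower bound in (a). The upper bound follows from Theorem 2. For (c), take $k=\lfloor(\kappa n/p)^{2n}\rfloor$. Then $(\kappa/p)^{4n}\le e^{O(n)}e^{-vk}$, so $v=O(n/k)$. ∎

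*Remark 1.* If $p$ grows with $n$, Theorems 2 and 3 give
$$(\kappa^2n/p^2)^{2n}\le\mathbb E\,T\le O(n^2\log n)(33n/p)^{2n}.$$
Thus $\mathbb E\,T=n^{(2+o(1))n}$ whenever $p=n^{o(1)}$. The expectation remains $n^{\Theta(n)}$ for working sets of size up to $n^{3/2-\varepsilon}$, for any fixed $\varepsilon>0$.

## 6 Sublinear convergence on typical point clouds

The experiments in [16, Section 5.1] show a measured contraction that deteriorates during the run. Theorem 3 relies on rare clouds and does not explain this. The following bound applies to most clouds.

For a blind rule, let $\beta$ be the probability that two given entries of one row both lie in the working set. We have $\beta\le(p/n)^2$ for RBCD$_0$ and RBCD-DB, and $\beta\le(p/n)^2+(m/n)^3$ for RBCD-SDB.

**Theorem 4.** *Let $d\ge1$, and let $\mu,\nu$ be bounded densities with bounded supports. There is $\kappa>0$ such that, with probability $1-o(1)$ over the points, the following holds. For every blind rule started from the product plan, and every $k$ with $1+kn\beta\le\kappa n/\log n$,*
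$$\mathbb E\big[\operatorname{gap}(X^k)\mid y,z\big]\ \ge\ \kappa\,(1+kn\beta)^{-2/d}.$$

*Proof.* Put $r_n=(n^{-1}\log n)^{1/d}$. Apply Chernoff's bound to the cubes of a grid of side $r_n$. With probability $1-o(1)$, every ball of radius $r\ge r_n$ contains $O(nr^d)$ of the points. Fix such a cloud and its reduced costs $K\ge0$.

For $r\in[r_n,1]$, call an entry *cheap* if $K_{ij}\le r^2$. We count cheap entries with Minty's change of variables [11]. Two cheap entries $(i,j)$ and $(i',j')$ satisfy
$$2(y_i-y_{i'})^T(z_j-z_{j'})=K_{ij'}+K_{i'j}-K_{ij}-K_{i'j'}\ge-2r^2 .$$
If $y_i+z_j$ and $y_{i'}+z_{j'}$ lie in one cube of side $r$, it follows that $|y_i-y_{i'}|^2+|z_j-z_{j'}|^2\le(d+2)r^2$. Each such cube thus accounts for $O(n^2r^{2d})$ cheap entries, and $O(r^{-d})$ cubes cover all the sums. Hence there are at most $\Lambda n^2r^d$ cheap entries, for a constant $\Lambda\ge1$.

In one iteration, an entry of the working set gains at most the mass of the other working entries in its row. The expected gain of any fixed entry is therefore at most $\beta/n$, and
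$$\mathbb E[X^k_{ij}\mid y,z]\le(1+kn\beta)/n^2 .$$
Choose $r^d=1/(2\Lambda(1+kn\beta))$, which lies in $[r_n^d,1]$ if $\kappa\le1/(2\Lambda)$. The expected mass on cheap entries is then at most $1/2$, so the expected gap is at least $r^2/2$. ∎

For RBCD$_0$ and RBCD-DB, the expected gap is consequently $\Omega\big((1+kp^2/n)^{-2/d}\big)$ until $k$ reaches order $n^2/(p^2\log n)$. We do not claim that the exponent $2/d$ is sharp.

## 7 Conclusion

We have determined, up to a factor $e^{O(n)}$, the expected number of iterations of the exact, non-accelerated RBCD methods with linear-size working sets on i.i.d. point clouds in dimension at least two. It is $(n!)^2$, as in the worst case. Random data and the product initialization therefore do not remove the factorial from the guarantee of [16], and neither does any other blind rule of fixed width that satisfies (5).

Three questions remain open. The first is whether $T$ is superpolynomial with high probability. The second is whether the expected time to reach an inverse polynomial gap is superpolynomial. The third is whether the momentum step of ARBCD changes the average-case behavior when the method starts from the product plan.

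## Appendix: Proof of Lemma 1

(a) Suppose that the set has $e_i$ entries in row $i$. A cycle uses either no entries or two entries of each row. By the inequality of arithmetic and geometric means, the number of cycles is at most
$$\prod_i\Big(1+\binom{e_i}2\Big)\le\prod_i(1+e_i)^2\le(1+2p)^{2n}\le(3p)^{2n}.$$
There are $(n!)^2/(2n)$ cycles of order $n$, and each lies in the working set with probability $\theta_n$. Taking expectations gives the bound on $\theta_n$.

(b) We use $(x)_j=x(x-1)\cdots(x-j+1)\ge(x/e)^j$ for integers $0\le j\le x$. For RBCD$_0$ this gives $\theta_r=(pn)_{2r}/(n^2)_{2r}\ge(p/(en))^{2r}$.

For the band, put $b=\lfloor(p+1)/4\rfloor\ge p/6$. After a cyclic shift of the columns, the band contains every entry with $|i-j|\le2b-1$. By invariance, it suffices to consider the cycle formed by $(1,1)$, $(r,r)$ and the entries $(i,i+1),(i+1,i)$ for $i<r$.

Split $\{1,\dots,n\}$ into intervals with between $b/2$ and $b$ elements. A uniform permutation keeps each of $1,\dots,r$ in its own interval with probability at least $(b/(2en))^r$. If the row permutation and the column permutation both do so, every entry of the cycle is mapped into the band. Hence
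$$\theta_r\ge(p/(12en))^{2r}\ge(p/(33n))^{2r}.$$
RBCD-SDB uses the band with probability $s$, which gives the remaining factor. ∎
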